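# Making Quantum Links Logical: Amortized Fault-tolerance for Entanglement-assisted Networks and Nonlocal Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A communication link acts on physical qubits, so a fault-tolerant computer that uses it exposes each transmitted qubit to an error of the order of the gate error probability $p$. Existing threshold theorems accept this error and construct codes that tolerate it. We show that it can be removed when many independent instances of a protocol are run together.

We consider any finite-dimensional memoryless link between any number of parties, with i.i.d. Pauli gate noise below threshold and noiseless classical processing. If the parties hold unlimited encoded entanglement and may exchange $O(p^{1/10})$ bits per use of the link, then every protocol with classical inputs and outputs can be executed with no additional uses and with arbitrarily small error per instance. The constant depends only on the numbers of parties and qubits. In particular, every entanglement-assisted network capacity region is fault-tolerantly achievable with these side bits.

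For a two-party unitary gate that is not a product, and small $p$, neither entanglement nor side bits are needed: $1+O(p^{1/7})$ physical uses replace one ideal use, and the joint error of all instances vanishes. Some assistance is necessary in general. For an erasure broadcast channel without entanglement, feedback or side bits, any $p>0$ at least doubles the number of uses.

## I. Introduction

A quantum computer with noisy gates can behave like a perfect one because its data never leave an error correcting code [5]. Communication breaks this arrangement. A fibre, a shared medium or an interaction between two chips acts on physical qubits, and the gates directly before and after it cannot be protected.

Christandl and Müller-Hermes [1] proved that the classical and quantum capacities of a channel nevertheless approach their ideal values as the gate error probability $p$ tends to zero. They named communication between several parties as an open problem. Later work treated entanglement-assisted point-to-point communication [2], general noise [3] and constant space overhead [4].

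In all of these results an error of order $p$ remains on each use of the channel, and a suitably robust code has to cope with it. For networks, where optimal codes are mostly unknown, one would rather remove the error itself. We ask whether a physical link can be turned into a *logical* link, that is, the same link acting on encoded data, at almost no cost. Every protocol would then inherit fault-tolerance, whatever its purpose.

### A. Links with noisy gates

A *link* is a memoryless channel to which each of $K$ parties supplies an input and from which each receives an output. Multiple-access, broadcast, relay and two-way channels are links, and so are nonlocal gates. Local circuits suffer the i.i.d. Pauli noise of [1].

We are given a possibly adaptive protocol designed for perfect gates. The goal is to run many independent instances of it at fixed $p$, so that the error of each instance tends to zero while the number of uses per instance hardly grows.

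### B. Obstacles and earlier work

One could extract noiseless communication from the link and spend it on simulating the link. For one sender and one receiver who share entanglement, this is lossless by the quantum reverse Shannon theorem [6], so in that case our first result is not new. For general links it is wasteful. A Popescu–Rohrlich box carries no message at all, yet entanglement alone cannot simulate it. Nonlocal gates can similarly be purified by way of entanglement distillation [7], but this need not preserve the rate.

One could also apply the link transversally to code blocks, but the covariant codes of [10] spend many physical uses on each logical one. Finally, the mixing argument of [14] cancels only perturbations that stay within the span of the Kraus operators of the link.

The closest earlier results are recent. Schmitt and Sutter [8] convert copies of a bipartite *state* into copies of any nearby state, using distributed search and little entanglement. Singh and Wilde [9] simulate a point-to-point channel from its output states at unit rate, with vanishing error per output. They shuffle the inputs among extra systems, and the sender announces the permutation. In our setting no party holds all inputs, and classical communication is not free.

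### C. Our approach and main results

The construction has four steps.

1. The parties apply a shared *superposition* of permutations to a block of inputs and a few dummies. The permutation is never announced.
2. We show that the shuffled slots carry information only $O(1/m^2)$ about each input, where $m$ is the number of dummies. A joint recovery map therefore undoes extra noise on the slots.
3. This map is nonlocal, but it barely moves the state. We implement it with little communication.
4. Each round reduces the error from $\epsilon$ to $\epsilon^{21/20}$, and the costs of all rounds are summable.

Our main results, for protocols with classical inputs and outputs, are the following.

- **All links (Theorem V.2).** With encoded entanglement and $Cp^{1/10}$ side bits per use, sent in any direction, every protocol can be run with no additional uses and arbitrarily small error per instance. The constant $C$ depends on neither the protocol nor the link, except through the numbers of parties and qubits. Corollary V.3 applies this to all entanglement-assisted capacity regions.
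- **Nonlocal gates (Theorem V.4).** For a two-party unitary $U$ that is not a product and $p\le p_U$, every unassisted protocol can be run without assistance at overhead $1+C_Up^{1/7}$. Here the joint error of all instances is arbitrarily small.
- **A link without a threshold (Theorem V.5).** With only shared randomness and $\delta$ forward bits per use, an erasure broadcast channel needs at least $2/(1+2\delta)$ uses to imitate one ideal use, for every $0<p\le 3/4$.

The positive results are amortized over many instances. We make no claim about circuit size or the amount of entanglement.

The article is organized as follows.

- Section II fixes the model and states the results that we import.
- Section III develops the tools: composition, the shuffle, and cheap nonlocal unitaries.
- Section IV shows, for perfect gates, that a link simulates every nearby link.
- Section V derives the results on noisy gates.
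- Section VI lists open problems.

## II. Preliminaries

### A. Notation

Logarithms are binary, $h$ is the binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and recall that $D\ge-2\log F$. For linear maps, $S\le T$ means that $T-S$ is completely positive. The constant $C$ and all $O(\cdot)$ terms depend only on the numbers $K$ and $j$ below.

### B. Links and protocols

**Definition II.1 (Links and protocols).** A *link* is a quantum channel $T$ from $A=A_1\cdots A_K$ to $B=B_1\cdots B_K$, where party $k$ supplies $A_k$ and receives $B_k$. These systems consist of $j$ qubits in total. We put $d=\dim A\ge2$ and $d_B=\dim B$.

A *protocol over $T$* is a finite sequence of local channels, uses of $T$, and noiseless *side messages* between parties. It is *assisted* if it may start from an arbitrary shared state that is independent of its inputs.

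Other finite dimensions can be embedded into qubits. Any link can be *executed directly* with $j$ side qubits: party 1 collects the inputs, applies the link and returns the outputs.

Consider a channel with $n$ inputs and $n$ outputs. Its *$i$th marginal at $\rho$* is the channel obtained by feeding $\rho$ into every input except the $i$th and discarding every output except the $i$th.

**Definition II.2 (Simulation).** We write $S\Rightarrow^q_\rho T$ if, for every $\eta>0$, there are an $n$ and an assisted protocol from $A^n$ to $B^n$ such that

- it makes at most $n$ uses of $S$ and sends at most $(q+\eta)n$ side qubits;
- all its marginals at $\rho$ are $\eta$-close to $T$ in diamond norm.

### C. Noisy protocols

In a *noisy protocol*, all local quantum operations are circuits subject to the noise of [1, Definition II.2]. Independently at every location, each qubit suffers $\sigma_x$, $\sigma_y$ or $\sigma_z$ with probability $p/3$ each. Side messages are classical. Classical registers and classical control are noiseless.

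A noisy protocol is *assisted* if a joint noisy circuit may be run across the parties before they receive their inputs. The shared entanglement can thus be held in code blocks from the start. This is more generous than [2], where it is supplied in physical qubits.

At level $l$ of the concatenated Steane code, an ideal decoder splits each block into a logical qubit and a syndrome. There are constants $p_0,c>0$ such that the following facts hold for $p\le p_0/2$.

- **(F1)** [1, Definition II.5 and Lemmas II.6, II.7; based on 5]. A level-$l$ extended rectangle is *well-behaved* except with probability $p_0(p/p_0)^{2^l}$. It then acts as the ideal operation on the logical qubits, tensored with a channel on the syndromes of its blocks that is determined by its faults.
- **(F2)** [1, Theorem III.3]. There are interface circuits $\mathrm{Enc}_l$ and $\mathrm{Dec}_l$ from a physical qubit to a block and back. With probability at least $1-2cp$ over its faults, each transfers the qubit exactly.

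### D. Two inequalities

**Theorem II.3 (Universal recovery [11]).** For a state $\nu$ and a channel $\Xi$, put $\nu'=\Xi(\nu)$ and
$$\mathcal R(X)=\int_{\mathbb R} w(t)\,\nu^{\frac{1-it}2}\,\Xi^\dagger\!\left(\nu'^{-\frac{1-it}2}X\nu'^{-\frac{1+it}2}\right)\nu^{\frac{1+it}2}\,dt,\qquad w(t)=\frac{\pi/2}{\cosh\pi t+1}.$$
Every state $\omega$ supported within the support of $\nu$ satisfies
$$D(\omega\|\nu)-D(\Xi(\omega)\|\nu')\ge-2\log F(\omega,\mathcal R\circ\Xi(\omega)).$$

The function $w$ is a probability density with $\int t^2w(t)\,dt=1/3$. We extend $\mathcal R$ arbitrarily to a channel outside the support of $\nu'$.

**Theorem II.4 (Reverse hypercontractivity [17]).** Let $y$ be uniform on $\{0,1\}^N$, and obtain $y'$ by resampling each coordinate independently with probability $f\in(0,1)$. For nonnegative functions $a,b$,
$$\mathbb E[a(y)b(y')]\ge(\mathbb E\,a^f)^{1/f}(\mathbb E\,b^f)^{1/f}.$$
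In particular, the left side is at least $(\mathbb Ea\cdot\mathbb Eb)^{1/f}$ when $a$ and $b$ take values in $[0,1]$.

## III. Techniques for simulating links

### A. Composing simulations

A simulation may correlate its outputs. Arranging the instances in a grid prevents these correlations from reaching a later simulation. Similar arrangements are used for marginal state transformations [15].

**Lemma III.1 (Substitution).** Let $P$ be an assisted protocol with $k$ uses of a link $S'$ and $q_P$ side qubits, and let $\omega$ be a state of its input. Let $\sigma_t$ be the marginal entering the $t$th use when $P$ runs on $\omega$. Suppose that $S\Rightarrow^q_{\sigma_t}S'$ for all $t$.

Then for every $\eta>0$ there is an assisted protocol on some number $L$ of inputs, with at most $kL$ uses of $S$ and $(q_P+(q+\eta)k)L$ side qubits, whose marginals at $\omega$ are $\eta$-close to $P$.

*Proof.* Choose simulations for the uses $t=k,k-1,\dots,1$, in this order. The $t$th has $n_t$ inputs and error $\eta_t\le\eta/(k\,n_{t+1}\cdots n_k)$.

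Label $L=n_1\cdots n_k$ instances of $P$ by the points of the grid $[n_1]\times\dots\times[n_k]$. On each line in direction $t$, serve the $t$th use by one run of the $t$th simulation. Before this step, an instance has been influenced only by instances that agree with it in the coordinates $t,\dots,k$. Hence the instances on a line are independent, and none of them depends on the input of another.

Let $e_t$ be the largest diamond distance between the marginal of an instance after step $t$, including its memory, and the ideal one. Replacing the inputs of the other instances on its line by $\sigma_t$ costs at most $(n_t-1)e_{t-1}$. Therefore $e_t\le n_te_{t-1}+\eta_t$. Since $e_0=0$, we get $e_k\le\eta$. ∎

Taking for $P$ a simulation protocol gives the following **composition rule**. Suppose that $S'\Rightarrow_\rho^{q'}T$ by protocols that call $S'$ only on marginals $\sigma$ with $S\Rightarrow_\sigma^qS'$. Then $S\Rightarrow_\rho^{q+q'}T$.

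The next lemma is the mixing argument of [14].

**Lemma III.2 (Mixing).** If $(1-\lambda)S\le T$, then $S\Rightarrow^{j\lambda}_\rho T$ for every $\rho$, by protocols that call $S$ only on the marginal $\rho$.

*Proof.* Write $T=(1-\lambda)S+\lambda S''$ with a link $S''$. Shared coins select each position with probability $\lambda$. At selected positions, execute $S''$ directly and feed $S$ a pre-shared copy of $\rho$, whose output is discarded. Elsewhere use $S$. By the law of large numbers, $(j\lambda+\eta)n$ side qubits suffice except with vanishing probability, in which case we use $S$ everywhere. ∎

### B. Hiding inputs by a coherent shuffle

Let $g(\beta)\propto(\det\beta)^2$ be a probability density, with respect to Lebesgue measure, on the states of $A$. The $m$ *dummies* are in the state
$$\Delta_m=\int\beta^{\otimes m}g(\beta)\,d\beta,$$
with a purification held by party 1. By unitary invariance, each dummy is maximally mixed. For $N=n+m$, the parties also share
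$$|\Pi\rangle=\frac1{\sqrt{N!}}\sum_{\pi\in S_N}|\pi\rangle^{\otimes K}.$$

To *shuffle* $n$ inputs, they append the dummies, and each party permutes its shares of the $N$ slots controlled on its copy of $\pi$. To *unshuffle* $N$ outputs, they apply the inverse controlled permutation. Both operations are local. If $T^{\otimes N}$ acts in between, then the $n$ inputs undergo exactly $T^{\otimes n}$.

Let $M$ consist of the copies of $\pi$ and the purification of the dummies. For a pure state $\psi_{RA}$, let $\Psi$ be the pure state on $R^nMA^N$ obtained by shuffling $\psi^{\otimes n}$.

**Lemma III.3 (Leakage of the shuffle).** For every $\psi$ and every $i$,
$$I(R_i:A^NR_{\ne i})_\Psi\le C/m^2 .$$

Randomized extra systems also serve to decouple in [9], and the scaling $1/m^2$ is that of optimal port-based teleportation [16]. We give a direct proof.

*Proof.* Let $\mathrm{Sym}$ denote the average over permutations of the slots. The marginal of $\Psi$ on $R^nA^N$ arises from $\omega=\mathrm{Sym}(\psi_{R_iA}\otimes\Delta_m)$ by appending the other copies of $\psi$ and symmetrizing again. By data processing, it suffices to bound $I(R:A^{m+1})_\omega$.

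For Hermitian $Y$, consider the vector field $v(\beta)=Y-(\mathrm{Tr}\,Y)\beta$ on the matrices of trace one. Then
$$\mathrm{Sym}(Y\otimes\beta^{\otimes m})=(\mathrm{Tr}\,Y)\beta^{\otimes(m+1)}+\tfrac1{m+1}\,\partial_v\beta^{\otimes(m+1)} .$$
We have $\operatorname{div}v=-(d^2-1)\mathrm{Tr}\,Y$ and $\partial_vg=2g\,(\mathrm{Tr}\,\beta^{-1}Y-d\,\mathrm{Tr}\,Y)$. Since $g$ vanishes on the boundary of the state space, integration by parts gives
$$\mathrm{Sym}(Y\otimes\Delta_m)=\int\Big(\mathrm{Tr}\,Y+\frac{\mathrm{Tr}\,YJ_\beta}{m+1}\Big)\beta^{\otimes(m+1)}g\,d\beta,\qquad J_\beta=(d^2+2d-1)\mathbb 1-2\beta^{-1}.$$

Restrict $R$ to the support of $\psi_R$ and put $\sigma=\psi_R\otimes\Delta_{m+1}$. By linearity,
$$\omega-\sigma=\frac1{m+1}\int Z_\beta\otimes\beta^{\otimes(m+1)}g\,d\beta,\qquad Z_\beta=\mathrm{Tr}_A[\psi\,(\mathbb 1\otimes J_\beta)].$$
The Schmidt decomposition shows that $Z_\beta=\psi_R^{1/2}J'\psi_R^{1/2}$ with $J'$ Hermitian and $\|J'\|\le\|J_\beta\|$. Hence $\mathrm{Tr}[Z_\beta\psi_R^{-1}Z_\beta]\le\|J_\beta\|^2$.

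Joint convexity of $(X,\sigma)\mapsto\mathrm{Tr}[X\sigma^{-1}X]$ now yields
$$\mathrm{Tr}[\omega^2\sigma^{-1}]-1=\mathrm{Tr}[(\omega-\sigma)\sigma^{-1}(\omega-\sigma)]\le\frac1{(m+1)^2}\int\|J_\beta\|^2g\,d\beta .$$
The integrand is bounded, because $\det\beta\cdot\|\beta^{-1}\|\le1$. The claim follows from $I(R:A^{m+1})_\omega\le D(\omega\|\sigma)\le\log\mathrm{Tr}[\omega^2\sigma^{-1}]$. ∎

### C. Unitaries that barely move the state

The following lemma is a counterpart, for unitaries and many parties, of [8, Lemma 3.1], which implements a measurement with a rare outcome by distributed search. Our proof instead uses a slowly rotating flag, as in interaction-free measurement [12].

**Lemma III.4 (Nearly trivial unitaries).** Let $U$ be a unitary on systems held by the parties, of which $b$ qubits lie outside party 1. Let $\xi$ be a unit vector on these systems and an inaccessible reference, with $\|U\xi-\xi\|\le\gamma\le1$.

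There are unassisted protocols that map $\xi^{\otimes s}$ to $(U\xi)^{\otimes s}$ with error tending to zero as $s\to\infty$. They send $O\big(\gamma(b+\log\frac2\gamma)\big)s+o(s)$ side qubits, in a number of rounds independent of $s$.

*Proof.* If $\gamma\ge1/15$, send everything to party 1 and back. Otherwise put $r=4\lceil1/\gamma\rceil$ and $\alpha=\pi/r$.

*An exact circuit for one copy.* Party 1 holds a flag with basis $|0\rangle,|1\rangle,|2\rangle$, initially in $|0\rangle$. We call the flag *on* in the span of $|1\rangle$ and $|2\rangle$. Let $Q$ be the rotation by $\alpha$ in the span of $|0\rangle$ and $|1\rangle$.

Write $U=\sum_\theta e^{i\theta}P_\theta$ with $|\theta|\le\pi$. We use the circuit $QW_{r-1}Q\cdots W_1Q$. The gate $W_t$ is the identity when the flag is $|0\rangle$. When the flag is on, it equals $\sum_\theta V_{t,\theta}\otimes P_\theta$, for $2\times2$ unitaries $V_{t,\theta}$ of our choice.

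Fix $\theta$, and let $z$ be the current amplitude of $|0\rangle$. The unitary $V_{t,\theta}$ can give $|1\rangle$ any amplitude of modulus at most $\sqrt{1-|z|^2}$. After the next rotation, we can therefore reach any $z'$ with
$$|z'-z\cos\alpha|\le\sin\alpha\sqrt{1-|z|^2}.\tag{1}$$

Put $k_0=\max(1,\lceil r|\theta|\rceil)$. Let $k=k_0$ if $k_0\le r/4$, and $k=r/2$ otherwise. We steer $z$ from $1$ to $e^{i\theta}$ in three phases:

1. Take $k$ steps through $\cos\alpha,\cos2\alpha,\dots,\cos k\alpha$.
2. Take $r-2k$ equal rotations of the phase, ending at $e^{i\theta}\cos k\alpha$.
3. Take $k$ steps through $e^{i\theta}\cos(k-1)\alpha,\dots,e^{i\theta}$.

The first and third phases satisfy (1) with equality. If $k=r/2$, then $\cos k\alpha=0$ and the second phase is not needed. Otherwise each rotation has angle $|\varphi|\le2|\theta|/r\le2k/r^2$. Such a rotation satisfies (1) whenever $|\varphi|\le\cos(k-1)\alpha-\cos k\alpha$, and this holds because
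$$\cos(k-1)\alpha-\cos k\alpha=2\sin\tfrac{(2k-1)\alpha}2\sin\tfrac\alpha2\ge\frac{2(2k-1)}{r^2}\ge\frac{2k}{r^2}.$$
Thus the circuit applies $U$ exactly and returns the flag to $|0\rangle$.

In both cases for $k$, the flag is on with probability at most
$$\sin^2k\alpha\le16(k_0/r)^2\le16(|\theta|+1/r)^2\le8\pi^2|e^{i\theta}-1|^2+2\gamma^2 .$$
On the input $\xi$, it is therefore on with probability at most $81\gamma^2$ at every step.

*Many copies.* Run the circuit on $s$ copies. Before each layer $W_t^{\otimes s}$, at most $u=\lfloor100\gamma^2s\rfloor$ flags are on, except with exponentially small probability.

Party 1 coherently sends each other party the set of positions whose flag is on, or the empty set if there are more than $u$. This takes $s\,h(100\gamma^2)+1$ qubits per party. Controlled on this set, each party swaps its shares of these copies into $u$ blank registers and sends the registers to party 1. Party 1 applies $W_t$, and all transfers are undone.

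This agrees with $W_t^{\otimes s}$ on the subspace with at most $u$ flags on, so the total error vanishes. Each of the $r=O(1/\gamma)$ layers costs $O(\gamma^2(b+\log\frac1\gamma))s+O(1)$ qubits. ∎

## IV. Simulating a link by a nearby link

In this section all local operations are perfect.

### A. Arbitrary links

**Theorem IV.1 (Nearby links simulate each other).** If two links satisfy $\|S-T\|_\diamond\le\epsilon$, then $S\Rightarrow_\rho^{C\epsilon^{1/10}}T$ for every input state $\rho$.

Let $\Omega(X)=\mathrm{Tr}(X)\mathbb 1/d_B$ and $T_\epsilon=(1-\epsilon)T+\epsilon\Omega$. The main step of the proof is one round of error reduction.

**Lemma IV.2 (Error reduction).** There is an $\epsilon_*\in(0,1/2)$, depending only on $K$ and $j$, with the following property. Let $0<\epsilon\le\epsilon_*$ and $\epsilon'=\epsilon^{21/20}$, and let $\rho\ge\epsilon'^{1/10}\mathbb 1/d$ be a state. Then there is a link $\hat T$ such that:

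1. $(1-\epsilon^{1/10}-\epsilon')\,\hat T\le T_{\epsilon'}$.
2. $T_\epsilon\Rightarrow_\rho^{O(\epsilon^{1/10})}\hat T$, by protocols that call $T_\epsilon$ only on marginals $\sigma\ge\epsilon^{1/10}\mathbb 1/d$.

*Proof.* Put
$$\lambda=\epsilon^{1/10},\qquad N=\lfloor\epsilon^{-3/4}\rfloor,\qquad m=\lceil\lambda N\rceil,\qquad n=N-m.$$
Let $\psi_{RA}$ purify $\rho$, with $\dim R=d$, and let $\Psi$ be the shuffled state. Write $G=MB^N$, let $\omega=T^{\otimes N}(\Psi)$, and let $\nu$ be the marginal of $\omega$ on $G$.

We have $T_\epsilon^{\otimes N}(\Psi)=\Xi(\omega)$, where $\Xi$ independently replaces each output slot by the maximally mixed state with probability $\epsilon$. Let $\mathcal R$ be the channel on $G$ that Theorem II.3 associates with $\nu$ and $\Xi$.

The *block map* shuffles, applies $T_\epsilon^{\otimes N}$, applies $\mathcal R$, unshuffles, and keeps the $n$ data outputs. Let $\hat T$ be the average of its marginals at $\rho$.

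*Proof of 1.* Neither $T^{\otimes N}$ nor $\Xi$ touches $M$, and $\Psi$ is pure. Hence
$$I(R_i:G)_\omega-I(R_i:G)_{\Xi(\omega)}\le2H(R_i)-I(R_i:M)_\Psi=I(R_i:A^NR_{\ne i})_\Psi\le\frac C{m^2}$$
by Lemma III.3. Apply Theorem II.3 to the states $\omega_{R_iG}$ and $\psi_R\otimes\nu$ and the channel $\mathrm{id}\otimes\Xi$. The recovery map is then $\mathrm{id}\otimes\mathcal R$, which is the same for every $i$.

After unshuffling, the state $\hat\tau_i$ of $R_i$ and the $i$th output therefore has fidelity $1-O(1/m^2)$ with $\tau=(\mathrm{id}\otimes T)(\psi)$. By Uhlmann's theorem, $\hat\tau_i=XX^\dagger$ and $\tau=YY^\dagger$ with $\|X-Y\|_2^2=O(1/m^2)$. It follows that
$$\hat\tau_i\le(1+\lambda)YY^\dagger+(1+\lambda^{-1})(X-Y)(X-Y)^\dagger\le(1+\lambda)\tau+O\!\left(\lambda^{-1}m^{-2}\right)\mathbb 1 .$$

The assumption on $\rho$ gives $\mathbb 1\le d\,d_B\,\epsilon'^{-1/10}(\mathrm{id}\otimes\Omega)(\psi)$. Since $\psi$ has full Schmidt rank, an inequality between outputs on $\psi$ is an inequality between maps. Averaging over $i$ and using $m\ge\epsilon^{-13/20}/2$, we obtain
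$$\hat T\le(1+\lambda)T+O\!\left(\epsilon^{13/10-1/10-21/200}\right)\Omega\le(1+\lambda)T+\epsilon'\Omega$$
for small $\epsilon_*$, because the exponent is $1.095>21/20$. Multiplying by $(1-\lambda)(1-\epsilon')$ proves 1.

*Proof of 2.* We first show that $\mathcal R$ barely moves a purification of $\nu'=\Xi(\nu)$. The channel $\Xi=\Xi^\dagger$ has $(1-\epsilon)^{N/2}\mathbb 1$ as a Kraus operator. So the entanglement fidelity $F_e$ of $\mathcal R$ on $\nu'$ satisfies
$$F_e\ge(1-N\epsilon)\int w(t)\,|z_t|^2dt,\qquad z_t=\mathrm{Tr}\big[\nu^{\frac{1-it}2}\nu'^{\frac{1+it}2}\big].$$

Let $(a_u,e_u)$ and $(b_v,f_v)$ be the eigenvalues and eigenvectors of $\nu$ and $\nu'$. Let the random variable $x$ take the value $\sqrt{a_u/b_v}$ with probability $b_v|\langle e_u|f_v\rangle|^2$. Then $z_t=\mathbb E\,x^{1-it}$.

From $\nu'\ge(1-N\epsilon)\nu$ we get $\mathbb E\,x^2=1$. By operator monotonicity of the square root, we also get $\mathbb E\,x=\mathrm{Tr}\sqrt\nu\sqrt{\nu'}\ge1-N\epsilon$. The inequality $x\ln^2x\le(x-1)^2$ now gives
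$$\operatorname{Re}z_t\ge\mathbb E\,x-\tfrac{t^2}2\mathbb E(x-1)^2=1-(1+t^2)(1-\mathbb E\,x)\ge1-(1+t^2)N\epsilon .$$
With $|z|^2\ge2\operatorname{Re}z-1$ and $\int t^2w=1/3$, we find $F_e\ge1-4N\epsilon$.

Choose Kraus operators $E_a$ of $\mathcal R$ with $\mathrm{Tr}[E_0\nu']=\sqrt{F_e}$. Extend $\sum_aE_a\otimes|a\rangle\langle0|$ to a unitary $U$, with the ancilla at party 1. For a purification $\xi$ of $\nu'\otimes|0\rangle\langle0|$,
$$\|U\xi-\xi\|^2=2-2\sqrt{F_e}\le8\epsilon^{1/4}.$$
The system $G$ has $O(N\log N)$ qubits. Lemma III.4 thus implements $\mathcal R$ on $s\to\infty$ blocks with $O(\epsilon^{1/8}\log\frac1\epsilon)$ side qubits per input.

In each block, execute $m$ of the $N$ uses of $T_\epsilon$ directly. This costs $O(\lambda)$ side qubits per input and leaves $n$ uses. Each of them receives the marginal $(n\rho+m\mathbb 1/d)/N\ge\lambda\mathbb 1/d$.

Finally, relabel the inputs of each block by a shared random permutation. As $s\to\infty$, every marginal then converges to $\hat T$ on $\psi$. Since $\psi$ has full Schmidt rank, it converges in diamond norm. ∎

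*Proof of Theorem IV.1.* Assume $\epsilon>0$ and put $\epsilon_0=d\,d_B\epsilon$. If $\epsilon_0>\epsilon_*$, execute $T$ directly. Otherwise, comparing Choi states gives $S\le T+\epsilon_0\Omega$, so $(1-\epsilon_0)S\le T_{\epsilon_0}$. By Lemma III.2, $S\Rightarrow^{j\epsilon_0}_\rho T_{\epsilon_0}$ for every $\rho$.

Let $\epsilon_{k+1}=\epsilon_k^{21/20}$. Suppose that $S\Rightarrow^{q_k}_\sigma T_{\epsilon_k}$ for all $\sigma\ge\epsilon_k^{1/10}\mathbb 1/d$, and let $\rho\ge\epsilon_{k+1}^{1/10}\mathbb 1/d$. Part 2 of Lemma IV.2 and the composition rule give a simulation of $\hat T$ by $S$ at $\rho$. Part 1, Lemma III.2 and the composition rule then give
$$S\Rightarrow^{q_{k+1}}_\rho T_{\epsilon_{k+1}},\qquad q_{k+1}=q_k+O(\epsilon_k^{1/10}).$$
Since $\epsilon_k\le2^{-k/20}\epsilon_0$, all $q_k$ are at most $C\epsilon^{1/10}$.

For arbitrary $\rho$, first replace each input by the maximally mixed state with probability $\epsilon_k^{1/10}$, using shared coins. Then apply the $k$th simulation. The marginals are within $\eta+2\epsilon_k+2\epsilon_k^{1/10}$ of $T$, and we may take $k$ as large as we like. ∎

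### B. Isometric links

When the target link has no environment, the state $|\Pi\rangle$ can be restored, and no entanglement is consumed.

**Theorem IV.3 (Isometric links).** Let $T(X)=VXV^\dagger$ for an isometry $V$, let $\|S-T\|_\diamond\le\epsilon$, and let $\psi_{RA}$ be pure.

There are unassisted protocols with at most $L$ uses of $S$ and $C\epsilon^{1/7}L$ side qubits that map $\psi^{\otimes L}$ to $(V\psi)^{\otimes L}$, with trace distance tending to zero as $L\to\infty$. Their number of rounds does not depend on $L$.

*Proof.* We may assume that $\epsilon>0$ is small. Put $N=\lfloor\epsilon^{-2/3}\rfloor$, $m=\lceil N^{3/4}\rceil$ and $n=N-m$. Party 1 distributes the dummies, and $m$ of the $N$ uses of $S$ are executed directly. This costs $O(\epsilon^{1/6})$ side qubits per input. Suppose for now that each block has a copy of $|\Pi\rangle$.

Two pure states with the same marginal on the inaccessible systems differ by a unitary on the systems of the parties. If the states are close, Lemma III.4 converts many copies of one into the other. We do this twice, adding blank ancillas at party 1 where needed.

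*Before the link.* The $R_i$ are independent, so the chain rule and Lemma III.3 give
$$I(R^n:A^N)_\Psi\le Cn/m^2=O(\epsilon^{1/3}).$$
By Uhlmann's theorem, there is a pure state $\Psi'$ with $\|\Psi'-\Psi\|=O(\epsilon^{1/6})$ whose marginal on $R^nA^N$ is $\Psi_{R^n}\otimes\Psi_{A^N}$. Both states have the same marginal on $R^n$. Convert $\Psi$ into $\Psi'$.

*After the link.* Apply $S^{\otimes N}$, with environment $E$, and unshuffle. Call the resulting pure state $\Psi''$. The slots were uncorrelated with $R^n$, so the marginal of $\Psi''$ on $R^nE$ is exactly a product $\psi_R^{\otimes n}\otimes\chi_E$.

Had we applied $T^{\otimes N}$ to $\Psi$, the references, the data outputs and the permutation registers would be in the pure state $\Theta=(V\psi)^{\otimes n}\otimes\Pi$. We have $\|S^{\otimes N}-T^{\otimes N}\|_\diamond\le\epsilon^{1/3}$. By the triangle inequality for the Bures distance, $\Psi''$ is thus within $O(\epsilon^{1/6})$ of $\Theta\otimes\chi'$, for some pure state $\chi'$ of the remaining systems.

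In particular, the marginal of $\chi'$ on $E$ is within Bures distance $O(\epsilon^{1/6})$ of $\chi_E$. Uhlmann's theorem gives a pure state $\chi''$, within $O(\epsilon^{1/6})$ of $\chi'$, whose marginal on $E$ is exactly $\chi_E$. Now $\Psi''$ and $\Theta\otimes\chi''$ have the same marginal on $R^nE$. Convert the first into the second.

Each conversion costs $O(\epsilon^{1/6}\log\frac1\epsilon)$ side qubits per input. Together they produce the correct outputs and return $|\Pi\rangle$ uncorrelated with everything else.

Finally, process the inputs in $\lceil1/\epsilon\rceil$ consecutive batches of $s\to\infty$ blocks, reusing the same copies of $|\Pi\rangle$. Distributing these copies once costs $O(\epsilon\log\frac1\epsilon)$ side qubits per input. The boundedly many leftover inputs are handled by direct execution. ∎

## V. Fault-tolerant protocols

Throughout this section, protocols have classical inputs and outputs. As in [1], a quantum task is covered by including the preparation and the final test in the protocol. Distributions are compared in total variation distance.

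### A. The effective link

The effective channel of [1, Theorem III.9] may have memory, through correlated syndromes. We remove this memory by teleporting each outgoing qubit into a fresh block.

**Lemma V.1 (Memoryless effective link).** For every link $T$ and $p\le p_0/2$, there is a link $T_p$ with $\|T_p-T\|_\diamond\le4cjp$ and the following property.

Every protocol over $T_p$ with classical side messages can be approximated arbitrarily well, on all inputs, by a noisy protocol over $T$. The noisy protocol has the same numbers of uses and side bits, and it is assisted only if the original one is.

*Proof.* Approximate the local operations, and the preparation of the shared state, by circuits, and implement these at level $l$. Each qubit arriving from $T$ passes through $\mathrm{Enc}_l$. Each qubit going to $T$ is first teleported, at the logical level, into one half of a freshly prepared Bell pair. That block then passes through $\mathrm{Dec}_l$.

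Fix a fault pattern under which all level-$l$ extended rectangles are well-behaved. By (F1), the logical qubits evolve ideally between the interfaces, and syndromes can act on them only inside $\mathrm{Dec}_l$.

An outgoing block interacts only with its partner, and it does so before the partner meets any older block. After all other syndromes are traced out, its syndrome state is therefore determined by

- the faults in the preparation of its pair and in its own later rectangles, and
- the teleportation outcome, which is uniform and independent of the data.

So each outgoing qubit undergoes a channel determined by these faults, this outcome, and the faults in its copy of $\mathrm{Dec}_l$. We define this channel to be the identity if one of the rectangles just listed is not well-behaved. Each incoming qubit undergoes a channel determined by the faults in its copy of $\mathrm{Enc}_l$.

These random channels are independent for different qubits, and their laws do not depend on the protocol. By (F2), each is the identity with probability at least $1-2cp$. Averaging them yields a memoryless link $T_{p,l}$ with $\|T_{p,l}-T\|_\diamond\le4cjp$.

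The noisy protocol agrees with the ideal circuit over $T_{p,l}$, up to the probability that some extended rectangle is not well-behaved. For a fixed circuit this probability vanishes as $l\to\infty$. Let $T_p$ be a limit point of the links $T_{p,l}$, and take $l$ large along the corresponding subsequence. ∎

### B. Threshold theorems

**Theorem V.2 (Threshold theorem for assisted protocols).** Let $T$ be any link and $0<p\le p_0/2$. Let $P$ be an assisted protocol with $k$ uses of $T$ and no side messages. Let $\mu$ be a distribution of its inputs, and let $\eta>0$.

Then there are an $L$ and an assisted noisy protocol that runs $L$ instances on independent inputs drawn from $\mu$, such that

- it makes at most $kL$ uses of $T$ and sends at most $Cp^{1/10}kL$ side bits;
- for each instance, the joint distribution of inputs and outputs is $\eta$-close to that of $P$.

*Proof.* By Theorem IV.1, $T_p\Rightarrow^{O(p^{1/10})}_\sigma T$ for every $\sigma$. Substitute these simulations into $P$ by Lemma III.1, with error at most $\min(\eta/2,p^{1/10})$. Teleport each side qubit with two bits, and apply Lemma V.1. ∎

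Now fix finitely many independent messages, each held by one party and wanted by some others. Let $\mathcal C(T)$ be the closed region of rates achievable with vanishing average error by assisted protocols with perfect gates and no side messages. Let $\mathcal C_p(T,\delta)$ be the corresponding region for assisted noisy protocols with $\delta$ side bits per use.

**Corollary V.3 (Network capacities).** For every link $T$ and $0<p\le p_0/2$,
$$\mathcal C(T)\subseteq\mathcal C_p(T,Cp^{1/10}).$$
Suppose moreover that, with assistance, each party can send to each other party at a positive rate over $T$. Then there are $p_T,C_T>0$ such that, for $p\le p_T$,
$$(1+C_Tp^{1/10})^{-1}\,\mathcal C(T)\subseteq\mathcal C_p(T,0).$$

*Proof.* By Lemma V.1, we may work with perfect gates over $T_p$. Take a code for $T$ with average error $\eta$. The protocol constructed above runs $L$ instances of it, each with error at most $2\eta$.

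Mask all messages with shared uniform strings. The inputs of the instances are then independent and uniform, and the errors do not depend on the true messages. Repeat the whole protocol many times independently and in parallel. For each of the $L$ positions, the errors are i.i.d. across repetitions. A classical code correcting a fraction $3\eta$ of the symbols removes them, and its rate tends to one as $\eta\to0$. This proves the first claim.

For the second claim, fix for each ordered pair of parties a code sending one bit over $T$ with error at most $1/10$. Over $T_p$ its error is at most $1/5$ for small $p$, and masking turns it into a binary symmetric channel. The side messages of the parallel repetitions are long. Shannon's theorem therefore conveys them with a number of uses per bit that depends only on $T$. ∎

**Theorem V.4 (Threshold theorem for nonlocal gates).** Let $T$ be conjugation by a unitary $U$ on $A_1A_2$ that is not a tensor product. There are $p_U,C_U>0$ such that the following holds for $0<p\le p_U$. Let $P$ be an unassisted protocol with $k$ uses of $T$ and no side messages. Let $\mu$ be a distribution of its inputs, and let $\eta>0$.

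Then there are an $L$ and an unassisted noisy protocol, without side messages, that makes at most $(1+C_Up^{1/7})kL$ uses of $T$. On independent inputs drawn from $\mu$, the joint distribution of all its inputs and outputs is $\eta$-close to that of $L$ independent runs of $P$.

*Proof.* Purify the state of $P$ before its $t$th use, and regard everything except the input of that use as the reference. Theorem IV.3 serves the $t$th use of $L$ instances by $T_p$, with joint error tending to zero as $L\to\infty$. These $k$ errors add up. It remains to supply $O(p^{1/7})kL$ side qubits, in a number of rounds independent of $L$.

Add at least one idle qubit on each side of $U$, so that the two dimensions agree. The resulting gate is neither a product nor a product times the swap. By [19], such a gate, together with local unitaries, generates every two-party unitary as a finite product. Hence a fixed number $k_U$ of uses of $U$ exchanges two qubits.

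With $T_p$ in place of $T$, this circuit gives a memoryless qubit channel in either direction, within $4cjk_Up$ of the identity. For small $p$ its coherent information exceeds $1/2$. The quantum coding theorem [20] then delivers the side qubits with $2k_U$ uses each and vanishing error. Now apply Lemma V.1. ∎

### C. A link without a threshold

Theorem V.2 fails if both the entanglement and the backward messages are withdrawn. Consider the link that measures the sender's qubit in the computational basis. It gives the result to one of two receivers, chosen uniformly at random, and gives the erasure symbol $\perp$ to the other. Let $P$ be a single use of this link on a uniform bit.

**Theorem V.5 (Discontinuity at $p=0$).** Let $0<p\le3/4$. Consider a noisy protocol with $N$ uses of this link, unlimited shared randomness, no entanglement, $\delta N$ side bits from the sender, and no other communication.

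Suppose that it runs $n$ instances of $P$ on independent uniform bits, each with error at most $\eta$. If $\eta'=2\eta+\sqrt\eta+4\eta^{p/3}\le1/2$, then
$$n\,(1-h(\eta'))\le(1/2+\delta)N .$$

Thus vanishing error requires at least $2/(1+2\delta)$ uses per instance, whereas one use suffices at $p=0$.

*Proof.* We may assume $\eta>0$. Every qubit entering the link is the output of a noisy location. The transmitted bits are therefore a string $X\in\{0,1\}^N$ with independent flips of probability $f=2p/3$.

Let $x\in\{0,1\}^n$ be the input, let $v$ consist of the shared randomness and all side bits, and put $u=(x,v,X)$. Given $u$, the strings of the two receivers have the same law. Its $t$th symbol is $\perp$, $X_t$ or $1-X_t$ with probabilities $\kappa_t=(\frac12,\frac{1-f}2,\frac f2)$, independently for different $t$.

Imagine a third receiver who gets $v$ and a string $Y$, in which each bit of $X$ is erased with probability $1/2$ and none is flipped. We show that this receiver can decode almost all of $x$.

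Let $\Lambda$ keep a symbol with probability $1-2f$, and otherwise replace it by $\perp,0,1$ with probabilities $\frac12,\frac14,\frac14$. It maps the law of $Y_t$ to $\kappa_t$. For a position $i$ and a bit $a$, let $G_a(Y,v)$ be the probability that a uniformly chosen one of the two receivers, fed $v$ and $\Lambda^{\otimes N}(Y)$, outputs $a$ at position $i$. The third receiver guesses the bit $a$ with the larger $G_a$.

Let $\eta_u$ be the probability, given $u$, that the outputs of instance $i$ are neither $(x_i,\perp)$ nor $(\perp,x_i)$. Then $\mathbb E\eta_u\le\eta$, and
$$\mathbb E[G_{x_i}\mid u]\ge\tfrac12(1-\eta_u),\qquad\mathbb E[G_{1-x_i}\mid u]\le\eta_u .$$
By Markov's inequality, $G_{1-x_i}\ge\sqrt\eta$ has probability at most $\sqrt\eta$, and $\eta_u>1/2$ has probability at most $2\eta$.

Fix $u$ with $\eta_u\le1/2$. Then $Y$ is uniform on the cube $\prod_t\{\perp,X_t\}$. Following [18], we note that $\Lambda(\cdot|y)\ge f\kappa_t$ for every $y$. So $\Lambda=(1-f)\Lambda'_t+f\kappa_t$, where the kernel $\Lambda_t'$ also maps the law of $Y_t$ to $\kappa_t$. Equivalently, $\Lambda$ resamples $Y_t$ with probability $f$ and then applies $\Lambda'_t$.

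Theorem II.4 therefore applies to $\mathbb E[\chi\, G_{x_i}\mid u]$, where $\chi$ is the indicator of the event $G_{x_i}\le\sqrt\eta$. It gives
$$\sqrt\eta\ge\mathbb E[\chi\, G_{x_i}\mid u]\ge\big(\tfrac14\,\mathbb E[\chi\mid u]\big)^{1/f},$$
so $\mathbb E[\chi\mid u]\le4\eta^{p/3}$.

Altogether, the third receiver guesses each $x_i$ with error probability at most $\eta'$. Fano's inequality gives $n(1-h(\eta'))\le I(x:Yv)\le N/2+\delta N$. ∎

## VI. Conclusion and open problems

The error at the boundary between a fault-tolerant computer and a physical link cannot be avoided in a single use, but it can be removed across many uses. With encoded entanglement and a small rate of side messages, this holds for every finite-dimensional memoryless link, at a cost that does not depend on the protocol. For two-party unitary gates at low noise it holds without assistance. Theorem V.5 shows that it does not hold unconditionally.

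Several questions remain open.

- Theorem V.5 withdraws entanglement and feedback together. We do not know whether quantum side messages in all directions suffice, without entanglement, for links that are not isometries.
- For such links, Theorem IV.1 controls the error of each use. We do not know whether the joint error can also be made to vanish.
- The exponents $1/10$ and $1/7$ have not been optimized.
- Theorems IV.1 and IV.3 apply to any noise model with a known memoryless effective link. It would be interesting to treat correlated or adversarial faults as well.
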